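# ONE GRID AND ONE ADDRESS FOR ROBUST SYMBOLIC CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much machinery does the exact ℓ∞ capacity of a noisy neural state space require? This note gives a shorter proof of the main result of *The Geometry of Robust Symbolic Computation in Neural Networks*, which consists of a capacity bound and a matching finite-horizon ReLU realization. The bound follows by evaluating the decoder on a fixed grid. A slight dilation of that grid is an optimal code. One scalar address then serves both as the decoder and as the input to every transition table. The argument is self-contained, proves both statements in full, and needs no per-state gates, norm-computing subnetworks, or nearest-code estimates. Its networks have two hidden layers, shared by all transitions.

## 1 INTRODUCTION

Recurrent networks can maintain the state of a finite automaton (Omlin & Giles, 1996), and noise limits what analog systems can remember (Maass & Orponen, 1996). Anonymous (2026, Theorem 4 and Proposition 1), called *the source* below, makes this tradeoff exact. If codes lie in $[-B,B]^d$ with $B>0$, and disturbances fill a radius-$a$ ball around each terminal code, then at most $\lceil B/a\rceil^d$ states can be decoded. ReLU networks realize arbitrary transitions on that many states. The source's construction surrounds each code with a gate built from the ℓ∞ norm, proves that the gates do not interfere, and separately analyzes a nearest-code decoder.

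The tools used here are known. Bounding a packing by a net is classical (Kolmogorov & Tikhomirov, 1959). Collapsing grid cells to scalar addresses and interpolating on the line is an established device in ReLU approximation (Shen et al., 2019; 2020; Park et al., 2021), related to Kolmogorov–Arnold superposition (Schmidt-Hieber, 2021). The closest formulation is that of Hernandez & Zuazua (2026, Proposition 3.1 and Remark 3.2). Networks that are constant on prescribed balls are studied as robust memorization (Yu et al., 2024), where Kim et al. (2025) also use grid indices. Noise-tolerant lookups enter the automaton simulations of Liu et al. (2023). None of these results is assumed below.

The contribution is an arrangement of these tools that removes most intermediate steps from the source's proof, the only earlier proof of the full result known to me. The bound becomes the inclusion $S_T\subseteq\delta(\Gamma^d)$ for a fixed grid $\Gamma$. The realization becomes the identity $p(x)=s$ on the ball of state $s$, which gives the decoder and all transitions at once. Section 3 states the results, and the appendix proves them.

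## 2 FORMAL SETTING

### 2.1 Symbolic Traces and Neural Execution

The definitions are those of the source. A valid trace $\pi$ is a sequence of symbolic states $s_0,\dots,s_m$ joined by specified transitions. States may be typed equivalence classes, and transitions may be partial or depend on choices. The proofs do not use this extra structure, so the notation omits it.

An encoder $\eta$ sends symbolic states to neural states, and a deterministic decoder $\delta$ satisfies $\delta\circ\eta=\mathrm{id}$. An admissible trajectory begins in a nonempty set $I(s_0)$. At step $t$, it moves from $x$ to any point of a nonempty set $\mathcal D_t(x)$. Its possible positions form the sets

$$\mathsf{Tube}^\pi_0=I(s_0),\qquad \mathsf{Tube}^\pi_t=\bigcup_{x\in\mathsf{Tube}^\pi_{t-1}}\mathcal D_t(x).$$

Write $\mathbb B(x,a)=\prod_{i=1}^d[x_i-a,x_i+a]$ for the closed ℓ∞ ball, and let $[z]_+=\max\{z,0\}$. A ReLU network is finite and feed-forward, with an affine output layer. A map $F$ is *locally open at $x$ with coefficient 1 up to radius $a$* if $F(\mathbb B(x,u))\supseteq\mathbb B(F(x),u)$ for $0\le u\le a$.

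### 2.2 Terminal Robustness and Inner Reachability

Take a nonempty family of valid length-$T$ traces ending in one type, whose neural space is $\mathbb R^d$. Let $S_T$ be the set of terminal states, assumed finite, and let $N_T=|S_T|$. For $s\in S_T$, let $A_T(s)$ be the union of $\mathsf{Tube}^\pi_T$ over the traces that end at $s$.

The decoder is *terminally robust* if it equals $s$ throughout $A_T(s)$ for each $s\in S_T$. A number $a>0$ is a *common inner reachability radius* if $\mathbb B(\eta(s),a)\subseteq A_T(s)$ for each $s\in S_T$.

Given $B\ge0$ and $a>0$, let **$n$ be the least positive integer with $na\ge B$**. This is the source's $n_{\mathrm{cap}}$: it equals $1$ for $B=0$ and $\lceil B/a\rceil$ otherwise.

**Example: Nine States in the Plane.** For $B=1$, $a=2/5$, and $d=2$, one has $n=3$. Every radius-$a$ ball centered in $[-1,1]^2$ contains a point of $\{-4/5,0,4/5\}^2$, so nine decoder evaluations list all terminal states. Dilation by $5/4$ gives the code $\{-1,0,1\}^2$, whose balls are disjoint. Reading the three levels as digits $0,1,2$ assigns the address $2+1\cdot3=5$ to the whole ball around $(1,0)$.

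## 3 CAPACITY AND REALIZATION

**Theorem 1 (Exact capacity; Theorem 4 of the source).** *Let $d\ge1$, $B\ge0$, and $a>0$. Assume that $\eta(S_T)\subseteq[-B,B]^d$, that $a$ is a common inner reachability radius, and that $\delta$ is terminally robust. Then:*

*(i) $N_T\le n^d\le(1+B/a)^d$.*

*(ii) A largest family of pairwise disjoint closed radius-$a$ balls centered in $[-B,B]^d$ has exactly $n^d$ members.*

*(iii) If $a\ge B$, in particular if $B=0$, then $N_T\le1$. If $N_T>1$, then $n\ge2$ and $d\ge\log N_T/\log n$. If $B>0$, then $d\ge\log N_T/\log(1+B/a)$.*

The converse allows arbitrary transition tables, including many-to-one maps.

**Proposition 1 (Matching ReLU dynamics; Proposition 1 of the source).** *Let $T,d$ be positive integers, let $B\ge0$ and $\sigma>0$, and put $a=T\sigma$. Let $S$ have $N$ elements, where $1\le N\le n^d$, and let $\mathcal R$ be a finite family of maps $r:S\to S$. There are an encoder $\eta:S\to[-B,B]^d$, a decoder $\delta:\mathbb R^d\to S$, and ReLU networks $T_r:\mathbb R^d\to\mathbb R^d$ such that*

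$$\delta(x)=s,\qquad T_r(x)=x+\eta(r(s))-\eta(s)\tag{1}$$

*for all $s\in S$, $r\in\mathcal R$, and $x\in\mathbb B(\eta(s),a)$. With initial sets $I(s)=\{\eta(s)\}$ and successor sets $\mathcal D_r(x)=\mathbb B(T_r(x),\sigma)$, the following hold:*

*(i) Each $T_r$ sends $\eta(s)$ to $\eta(r(s))$ and is locally open at $\eta(s)$ with coefficient 1 up to radius $a$.*

*(ii) At every time $t$ of every trace $\pi$ of length at most $T$,*

$$\mathsf{Tube}^\pi_t=\mathbb B(\eta(s_t),t\sigma)\subseteq\delta^{-1}(\{s_t\}).$$

*(iii) If $N=n^d$ and $\mathcal R$ contains the identity, the bound $N_T\le n^d$ is attained.*

The source leaves the architecture unrestricted. The proof below gives two hidden layers, of widths at most $2dn$ and $N+2d$, and only the output layer depends on $r$.

## 4 DISCUSSION, LIMITATIONS, AND CONCLUSION

Table 1 compares the two proofs. Both are elementary, and the main saving is in the realization.

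**Table 1:** Steps in the source's Appendices A.21–A.22 and their replacements.

| Task | Source | This note |
|---|---|---|
| Bound $N_T$ | Disjoint reachable sets, a midpoint argument for separation, and a diameter cover | Evaluate $\delta$ on a grid |
| Identify the state | A minimum margin, $N$ gates, and a noninterference estimate | Read $d$ digits |
| Build the network | Absolute values, iterated maxima, and depth alignment | One telescoping sum, used twice |
| Decode | Nearest codes, tie-breaking, and another distance estimate | Return the address |
| Degenerate parameters | Separate cases for $B=0$, $n=1$, and $N=1$ | The same formulas |

The use of a product code, the final tube induction, and the identity traces follow the source. The source's gates also work for any codebook with separation greater than $2a$, whereas the address uses the product structure. Proposition 1 allows the encoder to be chosen, so its statement loses nothing. Neither proof addresses training or bounds the weights uniformly.

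## A.1 EXACT CAPACITY

*Proof of Theorem 1.* Let $\Gamma=\{c_0,\dots,c_{n-1}\}$, where $c_j=(2j+1-n)a$. The intervals $[c_j-a,c_j+a]$ fill $[-na,na]\supseteq[-B,B]$. Applying this in each coordinate shows that every radius-$a$ ball centered in $[-B,B]^d$ contains a point of $\Gamma^d$. Hence a disjoint family of such balls has at most $n^d$ members. Also, the hypotheses give $\delta=s$ on $\mathbb B(\eta(s),a)$ for each $s\in S_T$, so

$$S_T\subseteq\delta(\Gamma^d),\qquad\text{and therefore}\qquad N_T\le n^d.$$

By minimality of $n$, the number $\max_j|c_j|=(n-1)a$ is zero or less than $B$. Thus $n\le1+B/a$, and some $\lambda>1$ satisfies $\lambda\Gamma\subseteq[-B,B]$. The dilated grid has spacing $2\lambda a>2a$, so the intervals

$$J_j=[\lambda c_j-a,\ \lambda c_j+a],\qquad 0\le j<n,\tag{2}$$

are disjoint. Their $d$-fold products are $n^d$ disjoint radius-$a$ balls centered in $[-B,B]^d$. This proves (i) and (ii). For (iii), note that $a\ge B$ gives $n=1$ and that $N_T>1$ forces $n\ge2$, and take logarithms in (i). □

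## A.2 MATCHING RELU DYNAMICS

*Proof of Proposition 1.* Take disjoint intervals $[l_0,u_0],\dots,[l_m,u_m]$, ordered from left to right and possibly single points, and any vectors $y_0,\dots,y_m$. The function

$$z\longmapsto y_0+\sum_{j=1}^m(y_j-y_{j-1})\,\frac{[z-u_{j-1}]_+-[z-l_j]_+}{l_j-u_{j-1}}\tag{3}$$

equals $y_k$ on $[l_k,u_k]$, because there the fraction is $1$ for $j\le k$ and $0$ for $j>k$.

*Construction.* Use the grid $\lambda\Gamma$ and the intervals (2), whose construction involved only $B$ and $a$. Identify $S$ with $\{0,\dots,N-1\}$. Since $N\le n^d$, each state has an expansion $s=\sum_{i=1}^d k_in^{i-1}$ with digits $0\le k_i<n$. Put $\eta(s)=(\lambda c_{k_1},\dots,\lambda c_{k_d})$.

Formula (3) supplies a function $q$ equal to $j$ on each $J_j$. It also supplies functions $g_r$ equal to $\eta(r(s))-\eta(s)$ at each integer $s\in S$. Define

$$p(x)=\sum_{i=1}^d n^{i-1}q(x_i),\qquad T_r(x)=x+g_r(p(x)),$$

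and let $\delta(x)=p(x)$ when $p(x)\in S$, with $\delta(x)=0$ otherwise. On $\mathbb B(\eta(s),a)=J_{k_1}\times\dots\times J_{k_d}$, one has $q(x_i)=k_i$ and hence $p(x)=s$. This proves both identities in (1), and in particular $\delta\circ\eta=\mathrm{id}$.

*Network.* By (3), $p(x)$ is affine in $2d(n-1)$ first-layer ReLU units, and $g_r(p(x))$ is affine in the $N$ second-layer units $[p(x)-k]_+$, $k\in S$. Another $2d$ units in each layer carry $x_i=[x_i]_+-[-x_i]_+$. Thus $T_r$ is a ReLU network with hidden widths $2dn$ and $N+2d$, and no hidden unit depends on $r$.

*Execution.* By (1), $T_r$ translates $\mathbb B(\eta(s),u)$ onto $\mathbb B(\eta(r(s)),u)$ for $0\le u\le a$, which proves (i). The disturbance then extends each coordinate interval by $\sigma$ at both ends. Induction from radius $0$ gives $\mathsf{Tube}^\pi_t=\mathbb B(\eta(s_t),t\sigma)$ for $t\le T$. Since $t\sigma\le a$, this ball decodes to $s_t$ by (1), which proves (ii).

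For (iii), take the length-$T$ identity trace from every state. By (ii), $A_T(s)=\mathbb B(\eta(s),a)\subseteq\delta^{-1}(\{s\})$ for all $s\in S$. The hypotheses of Theorem 1 therefore hold with $N_T=N=n^d$. □
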